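# The Minimax Rate of Private Federated Generative Learning: Universal Aggregation Without Optimal Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated GAN aims to learn the mixture of distributions held by several sites without exposing their records. The existing correctness guarantee requires each local discriminator to be nearly optimal at every point, which finite data cannot ensure. We remove this requirement and determine the statistical cost of the problem. Suppose $K$ sites hold $N$ records in total, drawn from arbitrary local distributions, and all communication must be $(\varepsilon,\delta)$-differentially private. For every finite generator class $Q$, one message per site suffices to learn the mixture with Jensen–Shannon error

$$O(\text{best error in }Q)+\widetilde O\!\left(\frac{K\log|Q|}{N\varepsilon}\right).$$

Neither the data dimension nor the heterogeneity of the sites enters the bound. We prove that it is optimal up to logarithmic factors, even with unlimited interaction. We also show that approximately stationary local discriminators can be aggregated into one that competes with the best centralized discriminator in any given finite class.

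## 1 Introduction

Generative Adversarial Networks (GANs) [1] learn a distribution by training a generator against a discriminator. The data they need are often divided among institutions, such as hospitals, that serve different populations and cannot release their records.

A federated GAN keeps a discriminator at each site and a generator at a central server [2]. Zhang et al. [3] showed how to combine the discriminators. If each is optimal, the weighted sum of their odds equals the odds of the optimal discriminator for the mixture. Their method, UA-GAN, therefore has the right target.

Whether that target can be reached from finite, private data is a different question. The analysis in [3] requires every local odds value to be correct within a factor $1\pm1/8$ everywhere. Yet a local distribution can be far more complicated than the mixture. If the sites are uniform on the parts of an unknown equal partition of a large domain, the mixture is uniform, but the data needed to learn the local odds grow with the domain. Privacy is a second obstacle, since discriminator feedback depends on the records even when it is evaluated on synthetic samples.

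We show that *the local distributions never need to be learned*. If $Q$ contains a good model of the mixture, then about $\log|Q|/(\alpha\varepsilon)$ records per site suffice for Jensen–Shannon error $\alpha$, whatever the sites look like. We know of no earlier guarantee that is logarithmic in $|Q|$ and independent of the domain, even for two heterogeneous sites.

Our contributions are the following.

- We give a one-round private protocol with excess error $\widetilde O(K\log|Q|/(N\varepsilon))$ for every finite generator class (Theorem 1).
- We prove a lower bound for interactive protocols that matches it in $K$, $N$, $|Q|$ and $\varepsilon$ simultaneously, up to logarithmic factors (Theorem 2).
- We show that an average of first-order errors can replace the optimality assumption on local discriminators, and that this average can always be made small privately (Theorems 3 and 4).

These results concern samples, privacy and communication. They do not assert that gradient training of a neural network converges.

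## 2 Related Work

**Federated generative models.** Local discriminators have been combined by averaging [2], by mixing odds [3] and by taking a maximum [4]. Our aggregation rules use the last two ideas. Federated private synthesis of tabular data is studied in [5]. Private federated minimax rates are known for smooth densities shared by all sites [6].

**Private hypothesis selection.** With a trusted server, $O(\log|Q|)$ records suffice at constant accuracy and privacy [7]. With one record per site, $\Omega(|Q|)$ records are necessary [8, 9]. Selection through noisy sums with compositional privacy accounting needs $\Omega(\sqrt{|Q|})$ records [10]. Our final selection step follows the robust testing approach of Birgé [11], with the test used by Suresh [12]. Our lower bound adapts the information contraction method used for local privacy [9].

**Private multiplicative weights.** Our local routine descends from [13, 14]. The closest work is PREM [15], which answers queries $F$ on a finite domain $\mathcal X$ with constant relative error and additive error $\widetilde O(\sqrt{\log|\mathcal X|}\log|F|/\varepsilon)$. We borrow its scheme of modelling a constant fraction of the remaining records in each stage.

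For additive error, dependence on $\mathcal X$ can be avoided when the data have bounded density with respect to a *known* measure [16]. Public data and GAN samples have also served as priors [17, 18]. Here the right prior is unknown, no single site need be able to identify it, and it may be misspecified. Our main new step selects a prior privately in a way that guarantees the progress of a stage.

**Other tools.** The alternative "either model the data or exhibit a set that the prior misses" comes from the dense model theorem [19]. Our privacy analysis charges each record only for its own influence, as in [20, 21]. Theorem 4 combines the be-the-leader argument [22] with generalization through stability [23], and is related to private stochastic mirror descent [24].

## 3 Method

We first state the model and the protocol, and then its guarantees. All proofs not given here are in Appendix A.

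**Notation and problem formulation.** Site $j\in[K]$ holds $n_j\ge1$ records drawn from an arbitrary distribution $p_j$ on a measurable space $\mathcal X$. All records are independent and the sizes $n_j$ are public. With $N=\sum_jn_j\ge2$ and $\pi_j=n_j/N$, the target is

$$p=\sum_j\pi_jp_j .$$

A generator is identified with its distribution, and $Q$ is a public finite class of generators. We write $\mu(f)=\int f\,d\mu$, and $|\mu|$ for the total mass of $\mu$. Throughout,

$$0<\varepsilon\le1,\qquad 0<\delta\le\tfrac12,\qquad \ell=\log(2N/\delta).$$

The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\ell$.

Besides total variation (TV) and the Jensen–Shannon divergence (JS), we use $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\Delta(p,q)=\int(p-q)^2/(p+q)$. The function $h$ is a metric, and the following comparisons are standard [25]:

$$\mathrm{TV}\le h,\qquad h^2\le\Delta\le2h^2,\qquad h^2/4\le\mathrm{JS}\le h^2.\tag{1}$$

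**Definition 1 (private protocol).** Each site computes its messages from its own records, its own coins and the earlier messages. The transcript $\Pi$ consists of all messages and the server's coins, and it determines the output. The protocol is *private* if $\Pr[\Pi\in E]\le e^\varepsilon\Pr'[\Pi\in E]+\delta$ for every event $E$ and every two inputs that differ in one record.

To *draw by a score* $s$ means to output an option $o$ with probability proportional to $e^{\beta s(o)}$. This is the exponential mechanism [26].

**Definition 2 (tests and discrepancy).** For $q,q'\in Q$ let $f_{q,q'}=(q'-q)/(q'+q)$, using fixed densities and $0/0=0$. Let $G$ consist of all functions $\pm f_{q,q'}$ and $\pm f_{q,q'}^2$. With $c=1/100$, define for finite measures $\nu,\mu$

$$\operatorname{disc}(\nu,\mu)=\max_{g\in G}\big[\nu(g)-\mu(g)-c\,(\nu+\mu)(g^2)\big].$$

The function $(1+f_{q,q'})/2$ is the optimal discriminator between two generators, so it is public. The discrepancy is nonnegative, symmetric, positively homogeneous and subadditive in the pair $(\nu,\mu)$.

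**The protocol.** Set

$$\eta=\frac c2,\quad U=3\ell,\quad B=\frac{16U}{c^2},\quad J=\lceil\log_2N\rceil,$$
$$d=\log(5|Q|^2)+3\ell,\quad \beta=\frac{\varepsilon}{20\sqrt{5JB\ell}},\quad \tau=\frac d\beta .$$

A sequence $g_1,g_2,\ldots\in G$ defines log-odds $u_t$, counters $v_t$ and active sets $A_t$. Start from $u_0=v_0=0$ and put

$$A_t=\{u_t<U,\ v_t<B\},\qquad u_{t+1}=u_t+\eta g_{t+1}1_{A_t},\qquad v_{t+1}=v_t+g_{t+1}^21_{A_t}.\tag{2}$$

We always have $u_t\le U+1$ and $v_t\le B+1$. Let $\mathcal E_T$ be the family of all sets $\{u_t\ge U\}$ arising from sequences of length $0\le t\le T$. This family does not depend on the data.

**Algorithm 1 (one-round universal aggregation).**

*At site $j$.* Start with $R=\mathcal X$ and $\mu^j=0$. For stages $k=1,\ldots,J$:

1. Let $\nu$ be the counting measure of the site's records in $R$. Put $m=n_j/2^{k-1}$ and $T=\lfloor m/(8d)\rfloor$.
2. Draw a reference generator $\tilde q\in Q$ by the score
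$$s(q)=-\max\{\nu(E):E\in\mathcal E_T,\ q(E)\le1/(4N)\}.$$
3. Restart (2). For $t=0,\ldots,T$, put $\nu_t=1_{A_t}\nu$ and $\mu_t=1_{A_t}e^{u_t}\tilde q$, and draw from $G\cup\{\mathsf{stop}\}$ by the score
$$s(g)=\nu_t(g)-\mu_t(g)-c(\nu_t+\mu_t)(g^2),\qquad s(\mathsf{stop})=2\tau .$$
If a test is drawn, call it $g_{t+1}$. If $\mathsf{stop}$ is drawn, add $\mu_t$ to $\mu^j$, replace $R$ by $R\setminus A_t$, and end the stage.

The site sends the list of its draws.

*At the server.* Reconstruct each $\mu^j$ and form $\mu=\frac1N\sum_j\mu^j$. Output a minimizer $\hat q\in Q$ of

$$V(q)=\max_{q'\in Q}\Big[\mu(f_{q,q'})-q(f_{q,q'})-\tfrac14\Delta(q,q')\Big].$$

**Intuition.** Since $\pi_jp_j\le p$, every local distribution is a bounded reweighting of the mixture. A site therefore describes its records as a generator multiplied by the odds $e^{u_t}$ of a boosted discriminator. The server adds these odds-weighted generators, as UA-GAN does. The sum only has to agree with the data on the tests $G$.

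Boosting may take a number of steps nearly linear in $n_j\varepsilon$, and ordinary privacy composition over these steps would be too costly. The counter $v_t$ deactivates a record once it has had enough influence. The threshold $U$ deactivates records that the reference generator cannot explain. Step 2 ensures that there are few records of the second kind, whichever tests are drawn later.

**Remark 1 (Privacy).** A site receives no messages, so its privacy holds even if the server and all other sites are malicious.

### 3.1 Theoretical Analysis

#### Correctness and optimality

**Theorem 1 (Correctness from Finite Private Data).** Let $|Q|\ge2$. Algorithm 1 is private, and site $j$ sends at most $n_j+C\ell\log|Q|$ bits. For all $p_1,\ldots,p_K$,

$$\mathbb E\,\mathrm{JS}(p,\hat q)\le C\min_{q\in Q}\mathrm{JS}(p,q)+C\,\frac{K(\log|Q|+\ell)\,\ell^{5/2}}{N\varepsilon}.$$

Only the average size $N/K$ matters, so the sites may be highly imbalanced. Applying the theorem to a net and using (1) covers infinite classes.

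**Corollary 1 (Infinite Classes).** If a class $Q$ has an $r$-net of size $M$ in the metric $h$, then one private round achieves expected JS error at most

$$C\inf_{q\in Q}\mathrm{JS}(p,q)+Cr^2+C\,\frac{K(\log M+\ell)\,\ell^{5/2}}{N\varepsilon}.$$

For example, take a network with weights in $[-1,1]^P$ whose output is $L$-Lipschitz in the weights (from the sup norm to the Euclidean norm), with $\mathcal N(0,\sigma^2I)$ noise added. A grid of weights gives $\log M\le P\log(2+2L/(\sigma r))$. The excess error is then $KP/(N\varepsilon)$ up to logarithms.

Interaction cannot improve Theorem 1.

**Theorem 2 (Tightness).** Let all sites have $N/K$ records. Let $\kappa\ge1$, $M\ge4K$ and $\delta\le1/(64N)$. There is a class $Q$ with $|Q|\le M$ that has the following property. For every private protocol, with any number of rounds and any distribution $\hat q$ as output, there are $p_1,\ldots,p_K$ such that

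$$\mathbb E\,\mathrm{JS}(p,\hat q)\ge\kappa\min_{q\in Q}\mathrm{JS}(p,q)+\frac1{C\kappa}\min\Big\{1,\frac{K\log M}{N\varepsilon\log(4K)}\Big\}.$$

Thus, in this range and for every sufficiently large constant approximation factor, the minimax excess error is

$$\widetilde\Theta\Big(\min\Big\{1,\frac{K\log|Q|}{N\varepsilon}\Big\}\Big).$$

The case $K=1$ is a trusted server holding all the records. Dividing the records among $K$ sites therefore costs a factor $K$, up to logarithms, at every privacy level $\varepsilon\le1$.

#### Analysis of suboptimal discriminators

We next simulate the centralized discriminator itself. Here $Q$ may consist of the current generator alone, and it need not be close to $p$.

Let $F$ be a finite class of functions $\mathcal X\to[0,1]$ that contains $1$ and is closed under $f\mapsto1-f$. The *advantage* of $f$ against $q$ is $\operatorname{adv}_q(f)=p(f)-q(f)$. Its maximum over $F$ is the neural distance of [27].

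Put $\lambda=N\sum_{q\in Q}q$. For a local discriminator $D_j:\mathcal X\to[0,1]$ define its *stationarity error*

$$e_j=\max_{f\in F}\big|p_j((1-D_j)f)-\lambda(D_jf)\big|.$$

The quantity inside the absolute value is the derivative of the weighted GAN objective $p_j(\log D_j)+\lambda(\log(1-D_j))$ when a multiple of $f$ is added to the log-odds of $D_j$.

The server forms $\bar\mu=\sum_j\pi_jD_j\lambda$ and computes

$$W(q)=\max_{f\in F}\,[q(f)-\bar\mu(f)].$$

With a maximizer $f_q$, the aggregated discriminator is

$$D^q=1-f_q\cdot\big(1-\max_jD_j\big).$$

**Theorem 3 (Aggregation of Suboptimal Discriminators).** Suppose $\lambda(D_j)\le2$ for all $j$, and let $\bar e=\sum_j\pi_je_j$. Then for every $q\in Q$,

$$\max_{f\in F}\operatorname{adv}_q(f)-\bar e\ \le\ W(q)\ \le\ \operatorname{adv}_q(D^q)+\bar e+2K/N .$$

Remark 2 of [3] asks for a guarantee in terms of average rather than uniform suboptimality, and Theorem 3 gives one. Its hypothesis can be met for all local distributions.

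**Theorem 4 (Private Stationarity).** A one-round private protocol produces $D_1,\ldots,D_K$ with $\lambda(D_j)\le2$ and $\mathbb E\,\bar e\le C\xi$, where

$$\xi^2=\frac{K\log(2|F||Q|)\sqrt{\ell\,(\ell+\log|Q|)}}{N\varepsilon}.$$

**Corollary 2 (Competing with Centralized Training).** In this protocol, let $\hat q$ minimize $W$. There is a random variable $e'$ with $\mathbb Ee'\le C\xi$ such that:

1. For all $q\in Q$, $\operatorname{adv}_q(D^q)\ge\max_{f\in F}\operatorname{adv}_q(f)-e'$.
2. $\max_{f\in F}\operatorname{adv}_{\hat q}(f)\le\min_{q\in Q}\operatorname{adv}_q(D^q)+e'$.
3. If $F$ contains the indicators of the sets $\{q>q'\}$ for $q,q'\in Q$, then $\mathrm{TV}(p,\hat q)\le3\min_{q\in Q}\mathrm{TV}(p,q)+e'$.

For outputs in $Q$ and sample sizes independent of the domain, the factor 3 cannot be improved even with pooled, non-private data [28].

### 3.2 Conditional GANs

For a conditional GAN, take records $(x,y)$ and let $Q$ consist of joint distributions. Theorem 1 applies unchanged, and the sites need not publish their class proportions.

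The server can then train any number of downstream models at no further privacy cost. For any model class and any loss in $[0,1]$, a risk minimizer under $\hat q$ has excess risk under $p$ at most $2\,\mathrm{TV}(p,\hat q)\le4\sqrt{\mathrm{JS}(p,\hat q)}$.

## 4 Conclusion and Future Work

We determined, up to logarithmic factors, the minimax rate for privately learning a generator from heterogeneous sites. One round attains it, and no site has to learn its own distribution.

Three questions remain. First, Step 2 of Algorithm 1 is an exhaustive search, and efficient versions for structured generators are open. Second, for large $K$ our hard instances are slightly misspecified, so the rate under the promise $p\in Q$ is not settled there. Third, we have not shown that the rate in Theorem 4 is optimal. The lower bound also does not cover protocols that rely on cryptography or on channels hidden from the server.

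## References

1. I. Goodfellow et al. Generative adversarial nets. NeurIPS 2014.
2. C. Hardy, E. Le Merrer, B. Sericola. MD-GAN: Multi-discriminator generative adversarial networks for distributed datasets. IPDPS 2019.
3. Y. Zhang, H. Qu, Q. Chang, H. Liu, D. Metaxas, C. Chen. Training federated GANs with theoretical guarantees: A universal aggregation approach. arXiv:2102.04655.
4. R. Yonetani, T. Takahashi, A. Hashimoto, Y. Ushiku. Decentralized learning of generative adversarial networks from non-iid data. 2019.
5. S. Maddock, G. Cormode, C. Maple. FLAIM: AIM-based synthetic data generation in the federated setting. arXiv:2310.03447.
6. T. Cai, A. Chakraborty, L. Vuursteen. The cost of adaptation under differential privacy: Optimal adaptive federated density estimation. arXiv:2512.14337.
7. M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS 2019.
8. S. Gopi et al. Locally private hypothesis selection. COLT 2020.
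9. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
10. H. Asi et al. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
11. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete, 1983.
12. A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. AISTATS 2021.
13. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
14. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
15. B. Ghazi et al. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
16. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS 2020.
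17. T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML 2021.
18. M. Neunhoeffer, Z. S. Wu, C. Dwork. Private post-GAN boosting. ICLR 2021.
19. O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS 2008.
20. A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
21. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
22. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
23. C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC 2015.
24. T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. COLT 2024.
25. F. Topsøe. Some inequalities for information divergence and related measures of discrimination. IEEE Trans. Inf. Theory, 2000.
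26. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
27. S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML 2017.
28. O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.

## A Proofs of the Results in Section 3

We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$, and $e^\ell\ge4N$.

### A.1 Privacy of a sequence of draws

**Lemma 1.** Consider a sequence of draws $o_1,o_2,\ldots$ of bounded length. Suppose the options, the scoring rule and the decision to halt are determined by the earlier draws. For two datasets that differ in one record, let $y_t$ be the difference of their scores at step $t$.

Suppose that always $|y_t|\le3$, and that $\sum_ty_t(o_t)^2\le Y$ for every output sequence, where $Y\ge\ell$. If $\beta=\varepsilon/(20\sqrt{Y\ell})$, the sequence is $(\varepsilon,\delta)$-differentially private.

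**Proof.** Run the algorithm on the first dataset, and let $y_t$ be the second score minus the first. Write $\mathbb E_t$ for expectation over the $t$-th draw given the past. Put

$$S=\sum_t\big(\mathbb E_ty_t-y_t(o_t)\big),\qquad H=\sum_t\mathbb E_ty_t^2 .$$

The log-likelihood ratio of the output is

$$\sum_t\big(-\beta y_t(o_t)+\log\mathbb E_te^{\beta y_t}\big)\le\beta S+\beta^2H .$$

Let $a=\frac13\sqrt{\ell/Y}\le\frac13$. Conditioning step by step gives $\mathbb Ee^{aS-a^2H}\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, it also gives

$$\mathbb E\exp\Big(\frac H{18}-\frac19\sum_ty_t(o_t)^2\Big)\le1 .$$

By Markov's inequality, outside an event of probability $2e^{-\ell}\le\delta$,

$$H\le2Y+18\ell\le20Y,\qquad S\le aH+\ell/a\le10\sqrt{Y\ell}.$$

The log-likelihood ratio is then at most $\varepsilon/2+\varepsilon^2/(20\ell)\le\varepsilon$. ∎

### A.2 Proof of Theorem 1

**Privacy and communication.** Replace a record $x$ by $x'$. The score in Step 2 changes by at most 1.

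In Step 3, the record $x$ contributes $1_{R\cap A_t}(x)(g-cg^2)(x)$ to the score of $g$, and nothing to the score of $\mathsf{stop}$. This contribution is at most $1.01\,|g(x)|1_{A_t}(x)$ in absolute value. By (2), its squares at the drawn tests sum to at most $1.01^2(B+1)$ within a stage. The same holds for $x'$.

Each stage therefore contributes at most $1+4\cdot1.01^2(B+1)\le5B$ to $\sum_ty_t(o_t)^2$. Lemma 1 applies with $Y=5JB$.

Site $j$ makes at most $n_j/(4d)+2J\le3N$ draws, each from at most $5|Q|^2$ options. A draw takes $\lceil\log_2(5|Q|^2)\rceil\le2d$ bits, which gives the stated message length.

**Accuracy of the local models.** Let $q^*$ minimize $h(p,q)$ over $Q$. Let $I=\{p\le4q^*\}$, with densities taken with respect to $p+q^*$. Let $b_j$ be the number of records of site $j$ outside $I$. On $I^c$ we have $(\sqrt p-\sqrt{q^*})^2\ge p/4$, so

$$\mathbb E\sum_jb_j=Np(I^c)\le4Nh^2(p,q^*).\tag{3}$$

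**Lemma 2.** Let $\nu^j$ be the counting measure of all records of site $j$. With probability at least $1-1/N$, for all $j$,

$$\operatorname{disc}(\nu^j,\mu^j)\le8b_j+(3J+16)\tau .$$

**Proof.** *The good event.* A draw has score more than $\tau$ below the maximum with conditional probability at most $5|Q|^2e^{-\beta\tau}=e^{-3\ell}$.

Next fix a site, a stage and a set $E$ with $q^*(E)\le1/(4N)$. The number $Z$ of the site's records in $E\cap I$ is binomial with mean

$$n_jp_j(E\cap I)\le Np(E\cap I)\le1 .$$

Hence $\mathbb Ee^Z\le e^2$. Also $|\mathcal E_T|\le(|G|+1)^T\le e^{m/8}$. Except with probability $e^{-3\ell}$, all such $E\in\mathcal E_T$ therefore satisfy

$$Z\le m/8+2+3\ell\le m/8+\tau .$$

Over all sites there are at most $3N^2$ draws and $N^2$ stages. So with probability at least $1-4N^2e^{-3\ell}\ge1-1/N$, none of these exceptions occurs. We work on this event.

In Step 2, $q^*$ has score at least $-(b_j+m/8+\tau)$, whatever $R$ is. The drawn reference consequently satisfies

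$$E\in\mathcal E_T,\quad\tilde q(E)\le\frac1{4N}\quad\Longrightarrow\quad\nu(E)\le b_j+\frac m8+2\tau .\tag{4}$$

*Progress in one stage.* Put $m^*=8(b_j+2\tau)$. Suppose a stage begins with $|\nu|\le m$ and $m\ge m^*$. We show that at most $m/2$ records remain after it.

Consider the potential $\Phi_t=\tilde q(e^{u_t})-\nu(u_t)$, for which $\Phi_0=1$. A drawn test $g$ has $s(g)\ge s(\mathsf{stop})-\tau=\tau$. Since $\eta\le c$,

$$\Phi_{t+1}-\Phi_t\le\eta\big(\mu_t(g)-\nu_t(g)\big)+\eta^2\mu_t(g^2)\le-\eta\tau-\eta c\,\nu_t(g^2).$$

Summing over the first $t$ drawn tests and using $u_t\le U+1$ gives

$$\tilde q(e^{u_t})+\eta\tau t+\eta c\,\nu(v_t)\le1+m(U+1)\le2mU.\tag{5}$$

We use the three terms on the left in turn.

- The parameters satisfy $\tau\ge100Ud/c$, so $t\le2mU/(\eta\tau)\le m/(8d)$. At most $T$ tests are drawn, and $\mathsf{stop}$ is drawn at some $t\le T$.
- At that time, $\nu\{v_t\ge B\}\le2mU/(\eta cB)=m/4$.
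- The set $E=\{u_t\ge U\}$ lies in $\mathcal E_T$ and has $\tilde q(E)\le2NUe^{-U}\le1/(4N)$. By (4), $\nu(E)\le m/4$.

The remaining records are those outside $A_t$, and there are at most $m/2$ of them.

*Summing the stages.* The number of remaining records never increases. By induction it is at most $\max\{n_j/2^k,m^*\}$ after stage $k$, and hence at most $m^*$ at the end.

In any stage that draws $\mathsf{stop}$, every test has score at most $3\tau$ at that moment. This says that $\operatorname{disc}(\nu_t,\mu_t)\le3\tau$. The measure $\nu^j$ is the sum of these $\nu_t$ and a remainder $\nu'$, and $\operatorname{disc}(\nu',0)\le|\nu'|\le m^*$. Subadditivity finishes the proof. ∎

**The server's choice.** Let $\hat p=\frac1N\sum_j\nu^j$ and $(P_0,P_1,P_2,P_3)=(q^*,p,\hat p,\mu)$. Put $\zeta_i=\operatorname{disc}(P_{i-1},P_i)$ and $\zeta=\zeta_1+\zeta_2+\zeta_3$.

**Lemma 3.** We always have $\Delta(\hat q,q^*)\le8\zeta$.

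**Proof.** Fix $f=f_{q^*,q'}$ and put $w_i=P_i(f^2)$. Then $w_0\le(q^*+q')(f^2)=\Delta(q^*,q')$.

The test $f^2$, together with $f^4\le f^2$, gives $w_i-w_{i-1}\le c(w_i+w_{i-1})+\zeta_i$. Thus $w_i\le2w_{i-1}+2\zeta_i$, and so $w_i\le2^i(w_0+\zeta)$. The test $f$ now gives

$$\mu(f)-q^*(f)\le\zeta+c(w_0+2w_1+2w_2+w_3)\le\zeta+21c(w_0+\zeta)\le\frac{w_0}4+2\zeta .$$

Therefore $V(\hat q)\le V(q^*)\le2\zeta$.

For any $q,q'$ we have $f_{q',q}=-f_{q,q'}$ and $(q'-q)(f_{q,q'})=\Delta(q,q')$. Adding the corresponding terms of $V(q)$ and $V(q')$ yields $V(q)+V(q')\ge\Delta(q,q')/2$. Apply this to $\hat q$ and $q^*$. ∎

It remains to bound $\zeta$. By Cauchy–Schwarz, $(p-q^*)(g)\le\sqrt{\Delta(p,q^*)\,(p+q^*)(g^2)}$, so

$$\zeta_1\le\Delta(p,q^*)/(4c).$$

By independence, $\mathbb E\exp\big(cN[\hat p(g)-p(g)-c\,p(g^2)]\big)\le1$ for every $g\in G$. Jensen's inequality then gives

$$\mathbb E\zeta_2\le\log|G|/(cN).$$

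On the event of Lemma 2,

$$\zeta_3\le\frac8N\sum_jb_j+\frac{K(3J+16)\tau}N .$$

Outside that event we use $h^2\le2$. Combining these bounds with (1), (3), Lemma 3 and the triangle inequality,

$$\mathbb E\,h^2(p,\hat q)\le Ch^2(p,q^*)+CKJ\tau/N .$$

Finally $J\tau\le C(\log|Q|+\ell)\ell^{5/2}/\varepsilon$, and (1) converts the bound to JS. ∎

### A.3 Proof of Theorem 2

By (1), it suffices to prove the statement with $h^2$ in place of JS for every $\kappa\ge1$, and then replace $\kappa$ by $4\kappa$. Let $n=N/K$.

**The class.** Call $K$ *large* if $K\ge2048(\kappa+1)$. In that case let $s$ be the largest power of two that is at most $K/(512(\kappa+1))$. Otherwise let $s=4$. In both cases $4\le s\le4K$.

Let $\omega$ be uniform on $\mathcal Z=[s]\times\{\pm1\}$. Using an $s\times s$ Hadamard matrix $H$, put $z_i(a,y)=yH_{ai}$ for $i\in[s]$. These functions are orthonormal and have mean zero under $\omega$. The distributions $\omega_i=(1+z_i/2)\omega$ satisfy

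$$h^2(\omega_i,\omega_{i'})=(2-\sqrt3)/2\ge1/8\qquad(i\ne i').$$

Set

$$b=\Big\lfloor\frac{\log M}{\log(4K)}\Big\rfloor,\qquad\alpha=\min\Big\{1,\frac{2^{-17}\,b}{(\kappa+1)\,n\varepsilon}\Big\},\qquad r=\frac{n\alpha}b .$$

Note that $r\varepsilon\le2^{-17}/(\kappa+1)$.

The domain consists of $b$ copies of $\mathcal Z$, called blocks, and one extra point. For $\theta\in[s]^b$, the generator $q_\theta$ gives block $k$ mass $\alpha/b$, distributed as $\omega_{\theta_k}$, and puts its remaining mass on the extra point. There are $s^b\le M$ generators.

**The sites.** Draw $\theta$ uniformly. If $K$ is not large, let every $p_j=q_\theta$. If $K$ is large, draw independent points $X_{jk}\sim\omega_{\theta_k}$. Let $p_j$ put mass $\alpha/b$ on the point $X_{jk}$ of each block $k$, and its remaining mass on the extra point.

For large $K$, the mixture within block $k$ is the empirical distribution of $K$ draws from $\omega_{\theta_k}$. Its expected $\chi^2$ divergence from $\omega_{\theta_k}$ is $(2s-1)/K$, and $h^2\le\chi^2$. So in both cases

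$$\mathbb E\,h^2(p,q_\theta)\le\frac{\alpha}{256(\kappa+1)}.\tag{6}$$

**Lemma 4.** Any estimate $\hat\theta_k$ computed from the transcript equals $\theta_k$ with probability at most $1/2$.

**Proof.** Condition on all parameters of the other blocks. Let $\mathbb P_i$ be the law of the transcript when $\theta_k=i$. Let $\mathbb P_0$ be its law when $\omega$ is used in place of $\omega_{\theta_k}$. It suffices to show

$$\frac1s\sum_{i=1}^s\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac14,\tag{7}$$

because the success probability is then at most $1/s+1/4$.

Suppose $K$ is not large. Couple the datasets so that only records in block $k$ differ. There are $Kr\le N$ such records in expectation. Replacing one record moves the law of the transcript by at most $e^\varepsilon-1+\delta\le2\varepsilon+\delta$ in TV. Each distance in (7) is thus at most $2\varepsilon Kr+N\delta\le1/4$.

Now suppose $K$ is large, and write $X_j=X_{jk}$. In the experiment defining $\mathbb P_0$, the pairs consisting of $X_j$ and the data of site $j$ are independent across sites. The likelihood of a transcript is a product of factors that each involve one site's data. Hence these pairs remain independent given $\Pi$.

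Put $a_{ji}=\mathbb E_0[z_i(X_j)\mid\Pi]$. Conditional independence gives $d\mathbb P_i/d\mathbb P_0=\prod_j(1+a_{ji}/2)$. We have $\mathbb E_0a_{ji}=0$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac14\sum_j\mathbb E_0a_{ji}^2.\tag{8}$$

Fix $j$, and let $\mathbb P^x$ be the law of the transcript in this experiment given $X_j=x$. The posterior density of $X_j$ with respect to $\omega$ is $x\mapsto(d\mathbb P^x/d\mathbb P_0)(\Pi)$. Bessel's inequality gives

$$\sum_i\mathbb E_0a_{ji}^2\le\mathbb E_{x\sim\omega}\,\chi^2(\mathbb P^x\|\mathbb P_0).\tag{9}$$

To bound the right side, condition on the set $S$ of indices of the records of site $j$ that fall in block $k$. This set is independent of $X_j$, and its size $Y$ is binomial with mean $r$.

Given $S$, changing $x$ changes $Y$ records. By group privacy, the conditional law $\mathbb P^{x,S}$ and its average $\mathbb P^S$ over $x$ satisfy the privacy inequality in both directions with parameters $(Y\varepsilon,\,Ye^{Y\varepsilon}\delta)$.

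The ratio $L=d\mathbb P^{x,S}/d\mathbb P^S$ is at most $2s$. Let $L'$ be $L$ clipped to $[e^{-Y\varepsilon},e^{Y\varepsilon}]$. Then $|L-L'|\le2s$ and $\int|L-L'|\,d\mathbb P^S\le2Ye^{Y\varepsilon}\delta$. Consequently

$$\chi^2(\mathbb P^{x,S}\|\mathbb P^S)\le2(e^{Y\varepsilon}-1)^2+8sYe^{Y\varepsilon}\delta .$$

We have $Y\le n$, $(e^{Y\varepsilon}-1)^2\le e^{2Y\varepsilon}-1$, and $\mathbb Ee^{2Y\varepsilon}\le e^{7r\varepsilon}\le1+14r\varepsilon\le2$. Joint convexity of $\chi^2$ therefore bounds (9) by $28r\varepsilon+16sn\delta$.

Since $s\ge K/(1024(\kappa+1))$, inequality (8) yields

$$\frac1s\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{7Kr\varepsilon}s+4N\delta\le\frac18 .$$

Pinsker's and Jensen's inequalities give (7). ∎

Let $q_{\hat\theta}$ be a generator nearest to $\hat q$ in the metric $h$. By the triangle inequality and Lemma 4,

$$\mathbb E\,h^2(\hat q,q_\theta)\ge\tfrac14\,\mathbb E\,h^2(q_{\hat\theta},q_\theta)\ge\alpha/64 .$$

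Using $h^2(p,\hat q)\ge\frac12h^2(\hat q,q_\theta)-h^2(p,q_\theta)$ and (6),

$$\mathbb E\big[h^2(p,\hat q)-\kappa h^2(p,q_\theta)\big]\ge\frac\alpha{128}-\frac\alpha{256}=\frac\alpha{256}.$$

Some realization of $\theta,p_1,\ldots,p_K$ attains at least this value. Substituting $\alpha$ proves the theorem. ∎

### A.4 Analysis of suboptimal discriminators

**Proof of Theorem 3.** Let $D_{\max}=\max_jD_j$. For $f\in F$, averaging the definitions of the $e_j$ gives

$$p\big((1-D_{\max})f\big)-\bar e\le\bar\mu(f)\le p(f)+\bar e .$$

Since $F$ is closed under $f\mapsto1-f$,

$$\max_f\operatorname{adv}_q(f)=\max_f\,[q(f)-p(f)]\le W(q)+\bar e .$$

Moreover $q(D_{\max})\le\sum_j\lambda(D_j)/N\le2K/N$. Hence

$$\operatorname{adv}_q(D^q)=(q-p)\big((1-D_{\max})f_q\big)\ge q(f_q)-\frac{2K}N-\bar\mu(f_q)-\bar e .$$

The right side equals $W(q)-2K/N-\bar e$. ∎

**Proof of Theorem 4.** Fix a site and write $n=n_j$. Put

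$$\Lambda=\ell+\log|Q|,\qquad d'=\log(2|F||Q|),\qquad\gamma^2=\frac{d'\sqrt{\Lambda\ell}}{n\varepsilon}.$$

We show $\mathbb Ee_j\le C\gamma$. The theorem then follows from $\sum_j\pi_j/\sqrt{n_j}\le\sqrt{K/N}$. If $\gamma>1$, take $D_j=0$. From now on assume $\gamma\le1$.

*The local routine.* Let $T=\lceil\Lambda/\gamma^2\rceil$ and $\beta=\varepsilon/(20\sqrt{T\ell})$. Since $\sqrt{\Lambda/\ell}\le d'$, we have $\ell\le T\le n$. Form $T$ disjoint batches of $m=\lfloor n/T\rfloor$ records, so that $mT\ge n/2$. Let $\hat p_t$ be the empirical distribution of batch $t$.

Write $\sigma(u)=1/(1+e^{-u})$ and start from the constant $u_1=-\log|\lambda|$. At step $t$ put $D^{(t)}=\sigma(u_t)$ and

$$\Gamma_t(g)=p_j\big((1-D^{(t)})g\big)-\lambda(D^{(t)}g).$$

Define $\hat\Gamma_t$ in the same way with $\hat p_t$ in place of $p_j$. Draw $g_t\in F\cup(-F)$ by the score $s_t=m\sum_{i\le t}\hat\Gamma_i$. Then set

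$$u_{t+1}=u_t+\gamma g_t-a_t,$$

where $a_t\ge0$ is the least constant for which $\lambda(\sigma(u_{t+1}))\le2$.

The site sends $g_1,\ldots,g_T$. These determine $D_j=\frac1T\sum_tD^{(t)}$, and $\lambda(D_j)\le2$. Given the earlier draws, replacing one record changes each score by at most 1. Lemma 1 with $Y=T$ gives privacy.

By linearity, $e_j=\max_g\frac1T\sum_t\Gamma_t(g)$, with $g$ ranging over $F\cup(-F)$. We bound this in four steps.

*(a) Sampling error.* For fixed $g$, the quantity $m\sum_t(\Gamma_t-\hat\Gamma_t)(g)$ is a sum of $mT$ martingale differences, each with conditional range of length at most 1. Hoeffding's lemma gives

$$\mathbb E\max_g\frac1T\sum_t(\Gamma_t-\hat\Gamma_t)(g)\le\sqrt{\frac{d'}{2mT}}\le\gamma .$$

*(b) The drawn tests compete with every fixed test.* Let $Z_t=\sum_ge^{\beta s_t(g)}$, with $Z_0\le2|F|$. Let $\mathbb E_t$ average over the distribution from which $g_t$ is drawn. Then

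$$Z_{t-1}/Z_t=\mathbb E_te^{-\beta m\hat\Gamma_t}\ge e^{-\beta m\,\mathbb E_t\hat\Gamma_t}.$$

Telescoping, and using $\log Z_T\ge\beta\max_gs_T(g)$, gives

$$\mathbb E\max_g\frac1T\sum_t\hat\Gamma_t(g)\le\mathbb E\frac1T\sum_t\hat\Gamma_t(g_t)+\frac{d'}{\beta mT}.$$

The last term is at most $C\gamma$, because $T\le2\Lambda/\gamma^2$ and $mT\ge n/2$.

*(c) The drawn tests do not overfit.* Condition on the earlier batches and draws. Replace one record $x$ of batch $t$ by an independent copy, and let $g_t'$ be the resulting draw. The probability of each test changes by a factor of at most $e^{2\beta}$, and $g_t'$ is independent of $x$ with the same marginal law as $g_t$.

The expectations of $(1-D^{(t)}(x))g_t(x)$ and $(1-D^{(t)}(x))g'_t(x)$ thus differ by at most $e^{2\beta}-1$. Averaging over the batch,

$$\mathbb E\big[\hat\Gamma_t(g_t)-\Gamma_t(g_t)\big]\le e^{2\beta}-1\le7\beta\le7\gamma .$$

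*(d) Descent.* Consider the nonnegative loss

$$\mathcal L(u)=p_j\big(\log(1+e^{-u})\big)+\lambda\big(\log(1+e^u)\big).$$

Initially $\mathcal L(u_1)\le\log(1+|\lambda|)+1\le2\Lambda$. For $|y|\le1$,

$$\log(1+e^{u+y})-\log(1+e^u)=\log\big(1+\sigma(u)(e^y-1)\big)\le\sigma(u)(y+y^2).$$

Applying this to both terms of $\mathcal L$ and using $\lambda(D^{(t)})\le2$,

$$\mathcal L(u_t+\gamma g_t)\le\mathcal L(u_t)-\gamma\Gamma_t(g_t)+3\gamma^2 .$$

Subtracting $a_t$ cannot increase $\mathcal L$. Indeed, the derivative of $\mathcal L$ along constants is $\lambda(\sigma(u))-p_j(1-\sigma(u))$, which is positive while $\lambda(\sigma(u))\ge2$. Summing over $t$ gives

$$\frac1T\sum_t\Gamma_t(g_t)\le\frac{2\Lambda}{\gamma T}+3\gamma\le5\gamma .$$

Together, (a)–(d) give $\mathbb Ee_j\le C\gamma$. ∎

**Proof of Corollary 2.** Take $e'=2\bar e+2K/N$. Since $K/N\le\sqrt{K/N}\le\xi$, Theorem 4 gives $\mathbb Ee'\le C\xi$. Part 1 is Theorem 3. Part 2 follows from Theorem 3 and $W(\hat q)\le W(q)$.

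For part 3, let $q^*$ minimize $\mathrm{TV}(p,q)$ over $Q$, and let $f$ be the indicator of $\{q^*>\hat q\}$. No advantage against $q^*$ exceeds $\mathrm{TV}(p,q^*)$. By part 2,

$$\mathrm{TV}(q^*,\hat q)=(q^*-p)(f)+\operatorname{adv}_{\hat q}(f)\le2\,\mathrm{TV}(p,q^*)+e'.$$

The triangle inequality completes the proof. ∎
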